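# THE EFFICIENT LAW OF THE FEW: SOCIAL OPTIMA AND PRICING IN LARGE NETWORKS WITH CONTENT HETEROGENEITY

Claude

*Autonomous unpublished manuscript*

***Abstract***— *We determine the socially optimal networks of the production and network formation game of Zhang, Park and van der Schaar, in which identical users value heterogeneous content through a Dixit–Stiglitz aggregate $X$ with parameter $\rho\in(0,1)$ and pay $\gamma$ per link. We assume that the benefit function satisfies curvature bounds which force at least logarithmic growth, and that it is $o(X^{\rho/(1+\rho)})$. In a sufficiently large population, every social optimum then obeys the law of the few. A vanishing fraction of the users produce almost all content, and every other user is linked to all of them and to nobody else. These influencers form a clique if $\rho\ge 1/2$ and an independent set if $\rho<1/2$. This reverses the earlier claim that a symmetric network is optimal: all symmetric profiles, and all correlated equilibria, attain a vanishing share of the optimal welfare. We then show how to recover the loss. If content is published before links are chosen, and each subscription carries a fee of $\rho\gamma/(1-\rho)$ paid to the producer, then equilibria with pure play at the linking stage exist, and every one of them attains a share of the optimal welfare that tends to one. The fee balances the budget and does not depend on the benefit function, the production cost or the population size. For power benefit functions in this class, no other nonnegative constant fee is asymptotically efficient.*

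## I. INTRODUCTION

On many online social networks, a small group of users supplies most of the content that everyone else consumes. A platform designer needs to know whether this concentration is desirable. Users value variety, which argues for spreading production widely. But content can be shared at no further production cost, which argues for large audiences. The designer also needs prices that lead self-interested users to the right balance.

Galeotti and Goyal [1] gave concentration a strategic foundation. When content from different users is perfectly substitutable, strict equilibria of their game obey "the law of the few": the fraction of users who produce vanishes as the population grows. The efficient network in their model is a star or is empty. Zhang, Park and van der Schaar [2] introduced content heterogeneity through the preferences of Dixit and Stiglitz [3], and reached two conclusions. The first is that the law of the few disappears in equilibrium. The second is that a symmetric network attains the social optimum [2, Theorem 5], and they designed prices to sustain that network.

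Later work has studied equilibria with heterogeneous players [4], two public goods and targeted subsidies [5], redundant information [6], and mutual consent [7]. For efficiency, the closest structural result that we know is due to Belhaj, Bervoets and Deroïan [8]. They show that efficient networks are nested split graphs when efforts are strategic complements. Efforts in the present game are substitutes, and the optimum need not be a nested split graph.

This paper shows that the second conclusion of [2] is false, even for the benefit function used there as an example, and finds the true optimum. Under the curvature and growth assumptions of Section II, a large network has the following properties.

(1) **Social Optimum.** Every optimal network is a complete split graph if $\rho\ge1/2$ and a complete bipartite graph if $\rho<1/2$. It has $o(n)$ influencers among its $n$ users. We determine their number, their production and the optimal welfare asymptotically. The exponent in the growth assumption is sharp.

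(2) **Efficiency Loss.** Welfare per user diverges at the optimum, but stays bounded over all symmetric profiles and all correlated equilibria. The price of stability can have order $n^\beta$ for any $\beta\in(0,1)$.

(3) **Pricing.** When production precedes subscription, one flat fee makes every equilibrium with pure play at the subscription stage asymptotically efficient. The fee depends only on $\gamma$ and $\rho$.

Two ideas behind these results have precedents. The efficient scale of an influencer turns out to be the firm size of [3], with the cost of linking to the whole population as the fixed cost. The idea that a reward per incoming link makes contributors compete to become superstars appears in van Leeuwen, Offerman and Schram [9], and the competition resembles an all-pay auction with several prizes [10]. Here the number of prizes is set by the subscribers, and we identify the reward that makes both the number and the size of the winners efficient.

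Section II describes the model. Section III determines the social optimum. Section IV treats the efficiency loss and the pricing scheme, and Section V concludes. Proofs are in the appendices.

## II. SYSTEM MODEL

We use the production and network formation (PNF) game of [2]. Each user $i\in N=\{1,\dots,n\}$ chooses a production level $x_i\ge0$ and a set $S_i$ of other users to subscribe to. Two users are *friends* if either subscribes to the other, and $N_i$ denotes the set of friends of $i$. The utility of $i$ is

$$u_i=v(X_i)-cx_i-\gamma|S_i|,\qquad X_i=\Big(x_i^\rho+\sum_{j\in N_i}x_j^\rho\Big)^{1/\rho},\tag{1}$$

where $c,\gamma>0$ and $\rho\in(0,1)$. Social welfare is $W=\sum_iu_i$.

We call $y_i=x_i^\rho$ the *output* of user $i$, and $Y_i=y_i+\sum_{j\in N_i}y_j$ his *intake*. Then

$$u_i=w(Y_i)-C(y_i)-\gamma|S_i|,\qquad w(Y)=v(Y^{1/\rho}),\qquad C(y)=cy^{1/\rho}.\tag{2}$$

Note that $yC'(y)=C(y)/\rho$. We use three assumptions.

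*Assumption 1*: $w$ is continuous on $[0,\infty)$ and twice continuously differentiable on $(0,\infty)$, with $w(0)=0$, $w'>0$ and $w''<0$.

*Assumption 2*: The relative curvature $-Yw''(Y)/w'(Y)$ is at most $1$ for all $Y>0$, and at least some constant $r\in(0,1)$ for all $Y\ge1$.

*Assumption 3*: $v(X)=o(X^{\rho/(1+\rho)})$ as $X\to\infty$. Equivalently, $w(Y)=o(Y^{1/(1+\rho)})$.

The condition $w''<0$ is the assumption of [2] that friends' production levels are strategic substitutes. We omit the further condition $v'(0)<\infty$ of [2], which is incompatible with it because $v'(X)=\rho X^{\rho-1}w'(X^\rho)$. Assumptions 2 and 3 are additional. All three hold for the example $w(Y)=\rho^{-1}\log(1+Y)$ of [2, Eq. (14)], and for $v(X)=X^a$ with $0<a<\rho/(1+\rho)$.

Let $\psi(Y)=Yw'(Y)$. By Assumption 2, $\psi$ is nondecreasing, and for $s\ge1$,

$$w'(sY)\ge w'(Y)/s\quad(Y>0),\qquad w'(sY)\le s^{-r}w'(Y)\quad(Y\ge1).\tag{3}$$

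Integrating $w'(Y)=\psi(Y)/Y$ gives, for $0<Y\le Y'$,

$$\psi(Y)\log(Y'/Y)\le w(Y')-w(Y)\le\psi(Y')\log(Y'/Y).\tag{4}$$

In particular, $w'\to0$ and $w$ grows at least logarithmically.

For a given profile, write $\lambda_j=w'(Y_j)$. The gain and the loss to user $j$ from a change of $z$ in his intake are

$$\Delta_j^+(z)=w(Y_j+z)-w(Y_j),\qquad \Delta_j^-(z)=w(Y_j)-w(Y_j-z).$$

Concavity and (3) give

$$\frac{Y_j}{Y_j+z}\lambda_jz\le\Delta_j^+(z)\le\lambda_jz\le\Delta_j^-(z)\le\frac{Y_j}{Y_j-z}\lambda_jz,\tag{5}$$

where the last two inequalities require $z<Y_j$.

Throughout, $n\to\infty$ while $v,c,\gamma,\rho$ stay fixed. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f=O(g)$ and $g=O(f)$. The proofs apply along arbitrary sequences of optima or equilibria, so all estimates are uniform over these and over users.

## III. SOCIAL OPTIMUM

### A. Definition and basic properties

A *social optimum* is a profile that maximizes $W$, and $W^\#$ denotes the maximum. For a fixed network, $W$ is strictly concave in the output vector and tends to $-\infty$ with it. Hence an optimum exists, and its network determines its outputs. No two users subscribe to each other at an optimum, so only the friend graph matters.

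Define

$$t=\frac{\rho\gamma}{1-\rho},\qquad P=\gamma+t=\frac{\gamma}{1-\rho},\qquad H=\Big(\frac{tn}{c}\Big)^\rho,\tag{6}$$

so that $C(H)=tn$. Producing output $y$ and delivering it to everybody costs about $\gamma+C(y)/n$ per user. The tangent to $C$ at $H$ gives

$$\gamma+C(y)/n\ge Py/H,\quad\text{with equality only at }y=H.\tag{7}$$

Thus $P/H$ is the lowest unit cost of such a broadcast. A user who could buy intake at this price would choose $Y^*$, use $\kappa_n$ sources of size $H$, and obtain $\Phi_n$, where

$$w'(Y^*)=\frac PH,\qquad\kappa_n=\frac{Y^*}H,\qquad\Phi_n=\max_{Y\ge0}\Big[w(Y)-\frac{PY}H\Big]=w(Y^*)-P\kappa_n.\tag{8}$$

These quantities are defined for all large $n$, and $Y^*\to\infty$.

**Lemma 1.** *Under Assumptions 1–3:*

*(1) $\Phi_n\asymp w(Y^*)\to\infty$, $\Phi_n=o(n)$ and $\kappa_n=O(\Phi_n)$.*

*(2) If $\psi$ is unbounded, then $\kappa_n\to\infty$. Otherwise $\kappa_n\asymp1$, and $\Phi_n=w(sH)+O(1)$ for each fixed $s>0$.*

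*(3) For each fixed $\varepsilon>0$, $w(ny)=o(C(y))$ uniformly over $y\ge\varepsilon H$.*

*Proof*: See Appendix A. ■

We will use two elementary bounds. If $k$ users each produce output $z$ and are friends with everybody, and the others produce nothing, we obtain

$$W^\#/n\ge w(kz)-k\big(\gamma+C(z)/n\big).\tag{9}$$

In any profile whose outputs are all at most a constant $B$,

$$W/n\le\sup_{d\ge0}\big[w((d+1)B)-\gamma d/2\big]<\infty.\tag{10}$$

Let $h=\max_iy_i$. The welfare that would be lost by deleting user $i$ and his links is

$$F_i=w(Y_i)-C(y_i)+\sum_{j\in N_i}\big[\Delta_j^-(y_i)-\gamma\big].$$

**Lemma 2.** *Under Assumption 1, every social optimum satisfies the following.*

*(1) $y_i>0$ and $C'(y_i)=\lambda_i+\sum_{j\in N_i}\lambda_j$ for all $i$.*

*(2) If $i$ and $j$ are friends, $\Delta_i^-(y_j)+\Delta_j^-(y_i)\ge\gamma$. Otherwise, $\Delta_i^+(y_j)+\Delta_j^+(y_i)\le\gamma$.*

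*(3) $F_i\ge0$ for all $i$.*

*(4) $\sum_{j\in N}\Delta_j^+(z)\le C(z)+\gamma n+2w(nh)$ for all $z\ge0$.*

*Proof*: See Appendix A. ■

The proof of [2, Theorem 5] equates a user's marginal cost with his own marginal benefit. Statement (1) shows that the planner adds the marginal benefits of all his friends. A large audience therefore justifies a large output, which in turn justifies more links.

### B. The optimal topology

We first show that users separate into two scales of output.

**Proposition 1.** *Under Assumptions 1–3, in every social optimum:*

*(1) $H=O(Y_j)$, $\lambda_j=O(1/H)$ and $w(Y_j)=o(n)$ for all $j$.*

*(2) For large $n$, the users split into sets $K$ and $L$ with $1\le|K|=o(n)$, such that $y_a\asymp H$ for $a\in K$ and $y_l=o(H)$ for $l\in L$.*

*(3) No two users in $L$ are friends, and $\lambda_l\asymp1/H$ for $l\in L$.*

*Proof*: See Appendix B. ■

We call the users in $K$ *influencers* and those in $L$ *followers*, and we write $k=|K|$. The main theorem turns these estimates into an exact description of the network.

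**Theorem 1.** *Under Assumptions 1–3, for all sufficiently large $n$, every social optimum has $k$ influencers, with $1\le k=o(n)$, and the following properties.*

*(1) Every follower is a friend of every influencer and of no other follower.*

*(2) All followers produce the same amount. The influencers' production levels agree up to a factor $1+o(1)$, and their share of total production $\sum_ix_i$ tends to one.*

*(3) If $\rho\ge1/2$, every two influencers are friends. If $\rho<1/2$, no two influencers are friends.*

*Proof*: See Appendix B. ■

The reason for Statement (1) is that an influencer has a production cost of order $n$. If even one follower can do without him, then every follower can do so at a negligible loss, and the planner gains by shutting him down.

Statement (3) comes from the content that flows back from followers. When $\rho<1/2$, their many small contributions give an influencer far more than a follower receives, so links to other influencers are not worth their cost. The threshold does not depend on $v$, $c$ or $\gamma$.

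### C. The number of influencers

**Theorem 2.** *Under Assumptions 1–3, $W^\#\sim n\Phi_n$, and every social optimum satisfies the following.*

*(1) If $\psi$ is unbounded, then $k\sim\kappa_n$ and each influencer produces*

$$x_a\sim\frac{\rho}{1-\rho}\cdot\frac{\gamma n}{c}.$$

*(2) If $\psi(Y)\to b<\infty$, then for large $n$ the number $k$ maximizes $b(1-\rho)\log k-\gamma k$ over the positive integers, and each influencer produces $x_a\sim\rho bn/(ck)$.*

*Proof*: See Appendix C. ■

For the logarithmic example of [2], $b=1/\rho$ and $W^\#\sim n\log n$. Every large optimum is a star when $\gamma>\frac{1-\rho}{\rho}\log2$. This includes the values $\rho=0.8$ and $\gamma=2$ used there.

For $v(X)=X^a$ with $0<a<\rho/(1+\rho)$, we obtain

$$k\asymp\Phi_n\asymp n^{a\rho/(\rho-a)}.\tag{11}$$

The exponent increases from $0$ to $1$ over this range of $a$. The next theorem shows that the exponent in Assumption 3 cannot be raised.

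**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and that $\psi(Y)/Y^{1/(1+\rho)}\to\infty$, as is the case for $v(X)=X^a$ with $\rho/(1+\rho)<a<\rho$. Then for all sufficiently large $n$, every social optimum has a complete friend graph.*

*Proof*: See Appendix C. ■

## IV. EFFICIENCY LOSS AND PRICING SCHEME

### A. The one-shot game

As in [2], a profile is *symmetric* if all users have the same production level and the same number of friends.

**Theorem 4.** *Under Assumptions 1–3:*

*(1) Every symmetric profile has welfare $O(W^\#/\Phi_n)$.*

*(2) Every correlated equilibrium of the PNF game has expected welfare of order $W^\#/\Phi_n$. Hence the prices of anarchy and of stability over mixed or correlated equilibria have order $\Phi_n$.*

*(3) The upper bound in (2) persists under any transfers among users that depend only on the subscriptions.*

*Proof*: See Appendix D. ■

The pricing scheme of [2] aims at a symmetric profile, so its target is a vanishing share of the optimum. By Statement (3), a subscription fee cannot help while all choices are simultaneous. A user has to be able to win subscribers by producing more.

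### B. A flat subscription fee

We therefore change the timing. In the *two-stage game with fee $\tau\ge0$*, users first choose their production levels simultaneously. These levels become public, and users then choose their subscriptions simultaneously. For each subscription, the subscriber bears the cost $\gamma$ and also pays $\tau$ to the producer:

$$\tilde u_i=w(Y_i)-C(y_i)-(\gamma+\tau)|S_i|+\tau\,|\{j:i\in S_j\}|.\tag{12}$$

The fees cancel, so $\sum_i\tilde u_i=W$.

**Definition 1 (Two-Stage Equilibrium).** A two-stage equilibrium has two parts. The first is a measurable rule that assigns to every production vector a public lottery over the pure Nash equilibria of the subscription stage. The second is a profile of independent random production levels, with finite means, that are mutual best responses under this rule.

The definition includes every pure subgame perfect equilibrium, and it does not require symmetry.

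**Proposition 2.** *Under Assumption 1, a two-stage equilibrium exists for every $n$ and every $\tau\ge0$.*

*Proof*: See Appendix D. ■

**Theorem 5.** *Suppose that Assumptions 1–3 hold.*

*(1) With the fee*

$$\tau=t=\frac{\rho\gamma}{1-\rho},$$

*every user obtains expected utility at least $(1-o(1))W^\#/n$ in every two-stage equilibrium. In particular, expected welfare is $(1-o(1))W^\#$.*

*(2) Let $v(X)=X^a$ with $0<a<\rho/(1+\rho)$. For each fixed $\tau\ge0$ with $\tau\ne t$, there is an $\varepsilon>0$ such that, for large $n$, every two-stage equilibrium has expected welfare at most $(1-\varepsilon)W^\#$.*

*Proof*: See Appendix D. ■

One price corrects two decisions. A full audience pays about $tn$, so competition for it raises a producer's spending to about $tn=C(H)$, the scale at which (7) is tight. A subscriber then pays $P$ for output $H$. This is its social cost, so he buys the efficient amount.

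## V. CONCLUSION AND FUTURE RESEARCH

Under Assumptions 1–3, a taste for variety does not make dispersed production efficient in a large network. The optimum has few influencers, each linked to all followers, and the one-shot game attains a vanishing share of its welfare. Publishing before subscription, together with the fee $\rho\gamma/(1-\rho)$, recovers the optimal welfare asymptotically.

Several cases remain open. We have not treated bounded benefit functions, or the boundary growth rate $v(X)\asymp X^{\rho/(1+\rho)}$. Our results are asymptotic, and symmetric networks can be optimal in small populations. Finally, users with different benefit functions would want different numbers of influencers, and it would be useful to know how much a single fee can then achieve.

## APPENDIX A

*1) Proof of Lemma 1*

(1) By (3), $w'(u)\ge(Y/u)^rw'(Y)$ for $1\le u\le Y$. Integration gives $w(Y)\ge\psi(Y)(1-Y^{r-1})/(1-r)$. Since $P\kappa_n=\psi(Y^*)$,

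$$P\kappa_n\le(1-r+o(1))\,w(Y^*),\qquad (r-o(1))\,w(Y^*)\le\Phi_n\le w(Y^*).$$

By Assumption 3, $P/H\le w(Y^*)/Y^*=o\big((Y^*)^{-\rho/(1+\rho)}\big)$. Hence $Y^*=o(n^{1+\rho})$ and $w(Y^*)=o(n)$.

(2) The claims about $\kappa_n$ follow from $P\kappa_n=\psi(Y^*)$ and the monotonicity of $\psi$. If $\psi$ is bounded, then $Y^*\asymp H$, and (4) gives $w(Y^*)=w(sH)+O(1)$.

(3) If $y\ge\varepsilon H$, then $n=O(y^{1/\rho})$. So $ny=O(y^{(1+\rho)/\rho})$, and $w(ny)=o(y^{1/\rho})$. ■

*2) Proof of Lemma 2*

Outputs are positive because $C'(0)=0$ and $w'(0+)>0$. Statement (1) is then the first-order condition. Statement (2) follows by deleting or adding one link, and Statement (3) by isolating $i$ and setting $y_i=0$.

For (4), concavity gives $\Delta_j^-(z)\le zw(Y_j)/Y_j$. Hence $\sum_iF_i\le2\sum_jw(Y_j)$, and some user $i$ has $F_i\le2w(nh)$. Delete this user, and put him back with output $z$ and a link to everybody. The deletion only lowers intakes, so on his return each $j\ne i$ gains at least $\Delta_j^+(z)$. His own benefit is at least $w(z)\ge\Delta_i^+(z)$. Optimality therefore gives $\sum_j\Delta_j^+(z)-C(z)-\gamma n\le F_i$. ■

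## APPENDIX B

*1) Proof of Proposition 1*

Let $m=\min_jY_j$ and $\lambda=w'(m)=\max_j\lambda_j$. Say that $j$ *needs* a friend $i$ if $\Delta_j^-(y_i)\ge\gamma/2$. By Lemma 2(2), in every pair of friends at least one needs the other. By (5),

$$j\text{ needs }i\quad\Longrightarrow\quad y_i>Y_j/2\ \text{ or }\ \lambda_jy_i\ge\gamma/4.\tag{13}$$

*Step 1: $m\to\infty$, and $h\le Am$ for a constant $A$.* By (9), $W^\#/n\ge w(H)-P\to\infty$. So $h\to\infty$ by (10). A largest producer and his friends have intake at least $h$. Any other user $j$ has $\Delta_j^+(h)\le\gamma$ by Lemma 2(2). This gives $w(Y_j)\ge w(h)-\gamma\to\infty$. By (4), it also gives $\psi(1)\log(1+h/Y_j)\le\gamma$. Both claims follow.

*Step 2: $h=O(H)$.* Fix $\varepsilon>0$. By (5), Step 1 and Lemma 2(1),

$$\sum_j\Delta_j^+(\varepsilon h)\ge\frac{\varepsilon h}{1+A\varepsilon}\sum_j\lambda_j\ge\frac{\varepsilon hC'(h)}{1+A\varepsilon}=\frac{\varepsilon\,C(h)}{\rho(1+A\varepsilon)}.$$

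Choose $\varepsilon$ so small that the coefficient of $C(h)$ exceeds $\varepsilon^{1/\rho}$. Lemma 2(4) with $z=\varepsilon h$ then gives $C(h)=O(n+w(nh))$. If $h\ge H$, Lemma 1(3) reduces this to $C(h)=O(n)$. Hence $h=O(H)$. Applying Lemma 1(3) again,

$$w(Y_j)\le w(nh)=o(n)\quad\text{for all }j.\tag{14}$$

*Step 3: at least half of the users have intake $O(m)$.* Put $\theta=(1+A)\gamma/\lambda$, and call a user *large* if his output exceeds $\theta$. The ratio $m/\theta=\psi(m)/((1+A)\gamma)$ is bounded away from zero.

Let $j_0$ have intake $m$. By (5) and Step 1, $\Delta_{j_0}^+(y_i)\ge\lambda y_i/(1+A)>\gamma$ for every large $i$. So every large user is $j_0$ or a friend of $j_0$. The large users therefore have total output at most $m$, and there are at most $m/\theta$ of them. Consequently,

$$Y_j\le m+(|N_j|+1)\theta\quad\text{for all }j.\tag{15}$$

We claim that each user $j$ needs $O(m/\theta)$ friends. At most $m/\theta$ of them are large, and at most one has output above $Y_j/2$. By (13), any other needed friend $i$ satisfies $\gamma/(4\lambda_j)\le y_i\le\theta$. If there is such a friend, then $\lambda_j\ge\lambda/(4(1+A))$, and (3) gives $Y_j=O(m)$. Each such friend contributes at least $\gamma/(4\lambda)$ to $Y_j$, so their number is $O(m\lambda)=O(m/\theta)$. This proves the claim.

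The network thus has $O(nm/\theta)$ links, and at least half of the users have $O(m/\theta)$ friends. By (15), these users have intake at most $Bm$ for a constant $B\ge1$.

*Step 4: the scales.* Lemma 2(4) with $z=H$, together with (14) and Step 3, gives

$$Hw'(Bm+H)\le w(Bm+H)-w(Bm)\le2P+o(1).$$

By (4), $H=O(m)$. Then (3) gives $\lambda=O(w'(Bm+H))=O(1/H)$. With (14), this proves Statement (1). By (5), it follows that

$$\Delta_j^-(z)=o(1)\quad\text{for all }j,\text{ whenever }z=o(H).\tag{16}$$

By (13) and Statement (1), there is a constant $\delta>0$ such that every needed user has output at least $\delta H$. Let $K=\{i:y_i\ge\delta H\}$ and $L=N\setminus K$. Every link has an end in $K$, so no two users in $L$ are friends.

Since $W^\#\ge0$, (14) gives $kC(\delta H)=o(n^2)$, so $k=o(n)$. For $l\in L$, Lemma 2(1) gives

$$C'(y_l)\le(k+1)\lambda=o(n/H)=o(C'(H)),$$

so $y_l=o(H)$. As $H=O(Y_l)$, user $l$ has a friend $a$, who lies in $K$. This proves Statement (2).

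By (16), $a$ does not need $l$, so $l$ needs $a$. By (13), either $\lambda_lh\ge\psi(Y_l)/2\ge\psi(1)/2$ or $\lambda_lh\ge\gamma/4$. Hence $\lambda_l\asymp1/H$, which completes Statement (3). ■

*2) Proof of Theorem 1*

(1) Suppose that $a\in K$ and $l\in L$ are not friends. We show that any follower $j\in N_a$ can be detached from $a$ so that $w(Y_j)-\gamma|N_j|$ falls by at most $o(1)$.

First suppose that $N_l\subseteq N_j$. Then $Y_j-y_a\ge Y_l-y_l$. By concavity, Lemma 2(2) and (16),

$$\Delta_j^-(y_a)\le\Delta_l^+(y_a)+\Delta_l^-(y_l)\le\gamma+o(1).$$

So we may delete the link between $j$ and $a$.

Otherwise, choose $a'\in N_l\setminus N_j$, and link $j$ to $a'$ in place of $a$. If $y_{a'}\ge y_a$, user $j$ loses nothing. If $y_{a'}<y_a$, we use the fact that in the original optimum it does not pay to link $l$ to $a$ in place of $a'$:

$$\Delta_l^+(y_a-y_{a'})\le\Delta_{a'}^-(y_l)=o(1).$$

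Since $\lambda_l\asymp1/H$ and $y_a=O(Y_l)$, (5) gives $y_a-y_{a'}=o(H)$. By (16), user $j$ loses $o(1)$.

Now detach all followers from $a$ in this way, delete his other links, and set $y_a=0$. The changes in welfare are as follows.

- The followers' benefits, net of the costs of their links, fall by $o(n)$ in total.
- User $a$ loses the benefit $w(Y_a)=o(n)$.
- Each influencer $i\in N_a$ has $Y_i-y_a\ge y_i\asymp H$. By (5), he loses at most $\lambda_iy_a(1+y_a/y_i)=O(1)$. These losses total $O(k)=o(n)$.
- The saving in production cost is $C(y_a)\asymp n$.

Welfare increases for large $n$, a contradiction.

(2) By (1), exchanging two followers leaves the network unchanged. The optimal outputs for a given network are unique, so all followers have the same output $\ell$. Write $Y_L$, $\lambda_L$ and $\Delta_L^\pm$ for their common intake, marginal benefit, gain and loss.

For $a\in K$, Lemma 2(1) gives $C'(y_a)=(n-k)\lambda_L+O(k/H)\sim n\lambda_L$. Therefore

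$$y_a\sim h,\qquad Y_L\sim kh,\qquad h\lambda_L\asymp1,\qquad C(h)\sim\rho nh\lambda_L.\tag{17}$$

The influencers' production costs sum to order $nk$. Each follower spends $C(\ell)=\rho\ell C'(\ell)=O(\ell k/H)=o(k)$. As cost is proportional to production, Statement (2) follows.

(3) In $F_a$, the benefit $w(Y_a)$ and the terms of the other influencers total $o(n)$, by the estimates in (1). So Lemma 2(3) and (17) give

$$\Delta_L^-(y_a)\ge\gamma+\rho h\lambda_L-o(1)\quad\text{for }a\in K.\tag{18}$$

Let $Z=(n-k)\ell$ be the intake that an influencer receives from followers. Dividing the first-order conditions for $\ell$ and $h$ gives

$$Z\sim nh\left(\frac{1+\sum_{a\in K}\lambda_a/\lambda_L}{n}\right)^{\rho/(1-\rho)}.\tag{19}$$

*Case $\rho<1/2$.* Suppose that $Z\le BY_L$ along a subsequence, for a constant $B$. Then $Y_a\le(B+1)Y_L$ for all $a\in K$, so $\lambda_a\ge\lambda_L/(B+1)$ by (3). By (19), $Z/(kh)$ is at least a positive constant times $(n/k)^{1-\rho/(1-\rho)}$. This tends to infinity, contradicting $Z\le BY_L$.

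Hence $Z/Y_L\to\infty$. If influencers $a$ and $a'$ were friends, (3) would give

$$\Delta_a^-(y_{a'})\le hw'(Z)\le h\lambda_L(Z/Y_L)^{-r}=o(1),$$

and likewise with $a$ and $a'$ exchanged. This contradicts Lemma 2(2).

*Case $\rho\ge1/2$.* We claim that $Z\le(1+o(1))(k+1)h$. If $Z<Y_L$, this follows from (17). If $Z\ge Y_L$, then $\lambda_a\le\lambda_L$ for all $a\in K$, and it follows from (19), whose exponent is at least one.

Suppose that influencers $a$ and $a'$ are not friends, so $k\ge2$. Each has intake at most $Z+(k-1)h$. This is at most some $U\sim2kh$, and $U\ge Y_L$ for large $n$. By Lemma 2(2), concavity, (4) and (17),

$$\gamma\ge\psi(Y_L)\Big[\log\Big(1+\frac{y_a}U\Big)+\log\Big(1+\frac{y_{a'}}U\Big)\Big]\sim h\lambda_L\cdot2k\log\Big(1+\frac1{2k}\Big).$$

The last factor increases in $k$, so it is at least $4\log(5/4)>0.89$.

On the other hand, (18) and (4) give

$$\gamma\le\psi(Y_L)\log\frac{Y_L}{Y_L-y_a}-\rho h\lambda_L+o(1)=h\lambda_L\Big(k\log\frac k{k-1}-\rho+o(1)\Big).$$

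The term $k\log\frac k{k-1}$ decreases in $k$, so the bracket is at most $2\log2-\frac12+o(1)$. Since $2\log2-\frac12<0.89$, the two bounds on $\gamma$ are incompatible for large $n$. ■

## APPENDIX C

*1) Proof of Theorem 2*

Since $w'(Y_L)\asymp1/H\asymp w'(Y^*)$, (3) gives $Y_L\asymp Y^*$. Hence $k\asymp\kappa_n$.

Each influencer has benefit $o(n)$ and production cost $C(h)-o(n)$. Each follower has benefit at most $w(kh)+o(1)$, by (16). There are at least $k(n-k)$ links. Therefore

$$W^\#/n\le w(kh)-k\big(\gamma+C(h)/n\big)+o(k).\tag{20}$$

By (7) and (8), the right side is at most $\Phi_n+o(k)$, and $k=O(\Phi_n)$ by Lemma 1. Conversely, (9) with $\lceil\kappa_n\rceil$ producers of output $H$ gives $W^\#/n\ge\Phi_n-P$. Thus $W^\#\sim n\Phi_n$.

(1) Here $k\to\infty$, so (5) and (17) give $\Delta_L^\pm(h)\sim h\lambda_L$. By (18), $(1-\rho)h\lambda_L\ge\gamma-o(1)$. Lemma 2(4) with $z=h$, together with (14) and (17), gives $(1-\rho)h\lambda_L\le\gamma+o(1)$.

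Hence $h\lambda_L\to P$ and $C(h)\sim\rho Pn=tn$, which is the stated production level. It follows that $h\sim H$ and $w'(Y_L)\sim w'(Y^*)$. By (3), $Y_L\sim Y^*$, so $k\sim\kappa_n$.

(2) Here $k$ is bounded and $h\asymp H$. Take any subsequence along which $k$ is constant and $h/H\to s>0$. By (4), the right side of (20) equals $w(H)+f(k,s)+o(1)$, where

$$f(k,s)=b\log(ks)-\gamma k-kts^{1/\rho}.$$

By (9), $W^\#/n\ge w(H)+f(k',s')-o(1)$ for every fixed positive integer $k'$ and every fixed $s'>0$. So $(k,s)$ maximizes $f$.

Maximizing over $s$ gives $kts^{1/\rho}=\rho b$, that is, $C(h)\sim\rho bn/k$. The resulting value is $b(1-\rho)\log k-\gamma k$ plus a constant. As the subsequence was arbitrary, Statement (2) follows. ■

*2) Proof of Theorem 3*

Let $T=\sum_iy_i$, and write $T=un^{1+\rho}$. Multiply Lemma 2(1) by $y_i$ and sum over $i$. With the convexity of $C$, this gives

$$nC(T/n)\le\sum_iC(y_i)=\rho\sum_j\psi(Y_j)\le\rho n\psi(T).$$

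Equivalently, $n^\rho w'(T)\ge(c/\rho)u^{1/\rho-1}$. If instead $u\le B$ for a constant $B$, we may use

$$n^\rho w'(T)\ge\psi(Bn^{1+\rho})/(Bn)\to\infty.$$

Since $B$ is arbitrary, the two bounds together show that $n^\rho w'(T)\to\infty$.

Suppose that $i$ and $j$ are not friends. Then $Y_j+y_i\le T$, so $y_iw'(T)\le\Delta_j^+(y_i)\le\gamma$ and $y_i=o(n^\rho)$. Link $i$ to everybody and raise his output by $n^\rho$. This costs $O(n)$. By (3), each of the $n$ users gains at least

$$n^\rho w'(T+n^\rho)\ge\tfrac12\min\{n^\rho w'(T),\ \psi(n^\rho)\}\to\infty.$$

This contradicts optimality. ■

## APPENDIX D

*1) Proof of Theorem 4*

(1) With degree $d$ and output $y$, put $R=d+1+y^{1/\rho}$. Then $(d+1)y\le R^{1+\rho}$, so

$$W/n\le w(R^{1+\rho})-\min\{c,\gamma/2\}(R-1).$$

By Assumption 3, this is bounded above independently of $d$, $y$ and $n$. By Theorem 2, $n\sim W^\#/\Phi_n$.

(2) and (3) Let $\bar y$ solve $w'(\bar y)=C'(\bar y)$. Whatever the others do, a user with output above $\bar y$ strictly gains by lowering it to $\bar y$ and keeping his subscriptions. This does not change the transfers. So outputs are almost surely at most $\bar y$ in a correlated equilibrium, and (10) gives $\mathbb EW=O(n)$.

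Without transfers, each user can secure $w(\bar y)-C(\bar y)>0$, so $\mathbb EW\asymp n$. Mixed equilibria exist because the game restricted to outputs in $[0,\bar y]$ has compact strategy sets and continuous payoffs [11]. ■

*2) Proof of Proposition 2*

*The subscription stage.* Fix outputs with $y_1\le\dots\le y_n$. A user has a best response of the following form. He considers the users who do not subscribe to him, in decreasing order of output, and subscribes as long as the gain exceeds $\gamma+\tau$. This is optimal because the successive gains are nonincreasing.

Let users $i=1,\dots,n$ act in turn, with user $i$ applying this rule to $n,n-1,\dots,i+1$ only. No later user subscribes to $i$. So if $i$ stops before the end of his list, he is playing a best response.

Suppose that $i$ exhausts his list, and let $j<i$ be a user who does not subscribe to $i$. User $j$ stopped at an index at least $i$, so $\Delta_j^+(y_i)\le\gamma+\tau$. Every subscriber of $j$ also subscribes to $i$, and $i$ subscribes to everyone in $S_j$. Hence $Y_i\ge Y_j$, and

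$$\Delta_i^+(y_j)\le\Delta_j^+(y_i)\le\gamma+\tau.$$

So $i$ does not wish to continue, and the profile is a pure Nash equilibrium.

*The production stage.* We use the theorem of Simon and Zame [12]. Let $Q$ be a bounded upper hemicontinuous correspondence from a product of $n$ compact metric strategy spaces to $\mathbb R^n$, with nonempty compact convex values. Then $Q$ has a Borel selection $q$ such that the game with payoff function $q$ has a mixed Nash equilibrium.

Choose $B$ such that $C(z)>w(nz)+\tau n$ for all $z\ge B$. For $y\in[0,B]^n$, let $Q(y)$ be the convex hull of the payoff vectors of the pure equilibria of the subscription stage. There are finitely many subscription profiles. Each has payoffs continuous in $y$ and is an equilibrium on a closed set of vectors $y$. So the theorem applies.

The lotteries over equilibria that yield $q(y)$ form a nonempty compact set, with a Borel graph in $y$, so one can be chosen measurably. Outside $[0,B]^n$, use the construction above. A deviation to an output above $B$ has a negative payoff, while output zero secures a nonnegative one. We therefore have a two-stage equilibrium. ■

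*3) Proof of Theorem 5*

Steps 1 and 2 hold for any fixed fee $\tau\ge0$. Let $\pi_i$ be the equilibrium payoff of user $i$, and let $T=\sum_iy_i$.

*Step 1: bounds on output.* Each $\pi_i$ is nonnegative. By Jensen's inequality,

$$0\le\mathbb EW/n\le w(\mathbb ET)-C(\mathbb ET/n).$$

Lemma 1(3) then gives

$$\mathbb ET=o(nH),\qquad w(\mathbb ET)=o(n).\tag{21}$$

Since $w$ is subadditive, the expected payoff from output $z$ is at most $w(z)+w(\mathbb ET)+\tau n-C(z)$. This must be nonnegative at almost every output played. By Lemma 1(3), all outputs are almost surely at most a deterministic number

$$H^+=\big((\tau/t)^\rho+o(1)\big)H.\tag{22}$$

*Step 2: most users receive little from their own subscribers.* Consider any output vector with entries $O(H)$, and any pure equilibrium of the subscription stage. No two users subscribe to each other. Write $Y_j=O_j+I_j$, where $O_j=\sum_{i\in S_j}y_i$. Thus $I_j$ is the output of $j$ plus that of his subscribers.

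Suppose that $|S_j|\ge2$, and let $z$ be the smallest output in $S_j$. Then $z\le Y_j/|S_j|$, and (5) gives

$$\gamma\le\Delta_j^-(z)\le2\lambda_jz.$$

As $z=O(H)$, we have $w'(Y^*)=O(\lambda_j)$, so $Y_j=O(Y^*)$ by (3). Since $\psi$ is nondecreasing and $\psi(sY)\le s\psi(Y)$ for $s\ge1$,

$$|S_j|\le2\psi(Y_j)/\gamma=O(\psi(Y^*))=O(\kappa_n).$$

The bound $|S_j|=O(\kappa_n)$ also holds when $|S_j|\le1$, by Lemma 1(2). Therefore

$$\sum_jI_j=\sum_i(1+|S_i|)\,y_i=O(\kappa_nT).\tag{23}$$

*Step 3: entry.* Let $\tau=t$, so $H^+\sim H$. By Theorem 2, it suffices to show that $\pi_i\ge(1-o(1))\Phi_n$ for each user $i$. We may assume that $\pi_i<\Phi_n$, so $\pi_i=o(n)$.

We fix constants $\alpha$ and $s$ as follows.

- If $\psi$ is unbounded, take $\alpha\in(0,1)$ and $s\in(\alpha^r,1)$.
- If $\psi$ is bounded, take $\alpha=0$ and $s\in(0,1)$.

Let $M$ be the number of users other than $i$ whose output is at least $sH$. We claim that

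$$\Pr[M\le\alpha\kappa_n]\le s^{1/\rho}+o(1).\tag{24}$$

Let $i$ deviate to output $sH$. By (21) and Markov's inequality, there is a sequence $\eta_n\to0$ such that total output after the deviation is at most $\eta_nnH$ with probability $1-o(1)$. Suppose that this event occurs and that $M\le\alpha\kappa_n$. Take any pure equilibrium of the subscription stage. By (23), all but $O(\sqrt{\eta_n}\,n)$ users have $I_j\le\sqrt{\eta_n}\,Y^*$.

Suppose that such a user $j\ne i$ is not a friend of $i$. Then $\Delta_j^+(sH)\le P$. Moreover, $j$ subscribes to nobody with output below $sH$, since he would gain by switching that subscription to $i$. Hence

$$Y_j\le MH^++o(Y^*)\le(\alpha+o(1))Y^*.$$

If $\psi$ is unbounded, then $H=o(Y^*)$, and (3) gives

$$\Delta_j^+(sH)\ge sH\,w'\big((\alpha+o(1))Y^*\big)\ge sP(\alpha+o(1))^{-r}>P.$$

If $\psi$ is bounded, then $Y_j=o(H)$, and (4) gives

$$\Delta_j^+(sH)\ge\psi(1)\log\frac{sH}{\max\{Y_j,1\}}\to\infty.$$

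Both cases are contradictions. So $i$ has $n-o(n)$ friends. Since $|S_i|=O(\kappa_n)=o(n)$, he has $n-o(n)$ subscribers.

In every continuation, his benefit net of his own subscription payments is nonnegative. The deviation is not profitable, so

$$o(n)=\pi_i\ge tn\big(\Pr[M\le\alpha\kappa_n]-o(1)\big)-s^{1/\rho}tn.$$

This proves (24).

*Step 4: proof of Statement (1).* Now let $i$ deviate to output zero. His payoff is always nonnegative, and it is at least $w(dsH)-Pd$ for every integer $d$ with $0\le d\le M$.

Suppose that $\psi$ is bounded. Taking $d=1$ when $M\ge1$, we obtain from (24) and Lemma 1(2) that

$$\pi_i\ge(1-s^{1/\rho}-o(1))(w(sH)-P)=(1-s^{1/\rho}-o(1))\Phi_n.$$

As $s>0$ is arbitrary, the claim follows.

Suppose that $\psi$ is unbounded, so $\kappa_n\to\infty$. The variable $M$ is a sum of independent indicators, so its variance is at most $\mathbb EM$. If $\mathbb EM\le\alpha'\kappa_n$ along a subsequence, for some $\alpha'<\alpha$, Chebyshev's inequality would contradict (24). So $\mathbb EM\ge(\alpha-o(1))\kappa_n$.

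By Chebyshev's inequality again, $M\ge d=\lceil\alpha^2\kappa_n\rceil$ with probability $1-o(1)$. For large $n$ we have $d\le\kappa_n$, and by concavity,

$$w(dsH)-Pd\ge\alpha^2s\,w(Y^*)-P\kappa_n=\Phi_n-(1-\alpha^2s)\,w(Y^*).$$

Here $w(Y^*)=O(\Phi_n)$, and $\alpha$ and $s$ can be taken arbitrarily close to one. Hence $\pi_i\ge(1-o(1))\Phi_n$.

*Step 5: proof of Statement (2).* Now $w(Y)=Y^\beta$ with $\beta=a/\rho$, and $\kappa_n\to\infty$. Let $\tau\ne t$. Inequality (7) is strict at $y=(\tau/t)^\rho H$, which means that $\gamma+\tau>P(\tau/t)^\rho$. By (22), there is a $\delta>0$ such that $\gamma+\tau\ge(1+\delta)PH^+/H$ for large $n$.

If $j$ has a subscription and $Y_j>H^+$, then his willingness to keep it gives $\gamma+\tau\le H^+w'(Y_j-H^+)$. Thus $w'(Y_j-H^+)\ge(1+\delta)w'(Y^*)$, and (3) gives $Y_j-H^+\le Y^*/(1+\delta)$. In all cases, therefore,

$$O_j\le\Big(\frac1{1+\delta}+o(1)\Big)Y^*.$$

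If user $i$ has $n_i\le n$ subscribers, (7) gives $C(y_i)+\gamma n_i\ge Pn_iy_i/H$. Summing over $i$,

$$W\le\sum_j\big[w(O_j+I_j)-PO_j/H\big].$$

By (21) and (23), $\mathbb E\sum_jI_j=o(nY^*)$. Since $P/H=\beta(Y^*)^{\beta-1}$, Jensen's inequality gives

$$\mathbb EW/n\le(Y^*)^\beta\Big[\max_{0\le u\le1/(1+\delta)}(u^\beta-\beta u)+o(1)\Big].$$

The maximum is strictly less than $1-\beta$, whereas $W^\#/n\sim\Phi_n=(1-\beta)(Y^*)^\beta$. ■
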